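# Minimum-Energy Controls for Randomly Perturbed Linear Systems in Polylogarithmic Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual formulas for minimum-energy control inputs, model-based or data-driven, depend on the controllability matrix, whose condition number can be exponential in the number of states per input. We show that this loss of accuracy can be avoided. Take any discrete-time problem with $n$ states, $m\le n$ inputs, horizon $T\ge n/m$ and data of polynomial size, and add Gaussian noise of inverse-polynomial size to the data. With high probability, we compute the minimum-energy input of the perturbed problem to relative error $\varepsilon$, using $n^2(n+T)\operatorname{polylog}(nT/\varepsilon)$ floating-point operations with $\operatorname{polylog}(nT/\varepsilon)$ bits. The system may be unstable. Adding the noise deliberately gives a randomized algorithm that is stable, in the mixed forward-backward sense, on every instance. The guarantee concerns the input and its energy, and does not by itself make the final-state error small. The proof rests on a new inequality for vector polynomials interpolated along random directions.

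## I. Introduction

Let
$$x_{t+1}=Ax_t+Bu_t \tag{1}$$
be a linear system with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and fix a horizon $T$ with $m\le n\le mT$. Stack the inputs as $u=[u_{T-1};\dots;u_0]$ and put $C_T=[B\ \ AB\ \cdots\ A^{T-1}B]$. If $C_T$ has rank $n$, the input of least energy $\|u\|^2$ that moves the state from $x_0$ to $x_{\rm f}$ in $T$ steps is
$$u^*=C_T^\dagger(x_{\rm f}-A^Tx_0)=C_T^\top W_T^{-1}(x_{\rm f}-A^Tx_0), \tag{2}$$
where $W_T=C_TC_T^\top$ is the controllability Gramian.

Formula (2) is hard to evaluate. The smallest eigenvalue of $W_T$ is often exponentially small in $n/m$ [2], [3], and numerical control breaks down as this ratio grows [4]. Baggio, Katewa and Pasqualetti [1] pointed out that no efficient and numerically reliable way of computing $u^*$ was known. They proposed three expressions built from experimental inputs $U$ and final states $X=C_TU$, which outperformed the Gramian formula in simulations. These expressions still see the system through $C_T$, and exponentially small errors can defeat any such expression (Example 1). It is then natural to ask whether the difficulty lies in the control problem or only in the formulas.

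**Paper contributions.** We show that, for randomly perturbed data, it lies in the formulas.

First, suppose that $A$ has separated eigenvalues and well-conditioned eigenvectors, and that $B$ and the end states carry small Gaussian perturbations, with all parameters polynomial in $nT$. Given an approximate eigendecomposition, our algorithm computes $u^*$ to relative error $\varepsilon$ with high probability. It uses $O(n^2(n+T)\log(nT))$ operations and
$$O\big(\log(2m)\log(nT)+\log(1/\varepsilon)\big)$$
bits. The model also needs to be known only to this many bits (Theorem 3.1).

Second, the assumption on $A$ disappears when $A$ is perturbed too. For every instance, we thus obtain a randomized algorithm that accurately solves a nearby instance in polylogarithmic precision (Corollary 3.2).

Both results follow from an interpolation inequality (Theorem 2.4), which identifies an explicit scaling that removes the exponential ill-conditioning.

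**Related work.** The expressions of [1] were extended to heterogeneous data in [5] and to networks in [6], with empirical evidence of their accuracy. Lower bounds on the least singular value of $C_T$, for symmetric $A$ and random $B$, appear in [7]–[9], and [10] gives related bounds for block Lanczos methods. The bound of [9] is $\exp(-\tilde O(n/m))$, which corresponds to $\tilde O(n/m)$ bits. By Example 1, estimates of this singular value cannot give a sublinear precision in general.

For one input and diagonal $A$, the matrix $C_T$ is a scaled Vandermonde matrix. Accurate algorithms are then known [11], [12], and the conditioning is described by Lagrange polynomials [13]. Those algorithms rely on product formulas for minors, which are not available for $m\ge2$. We know of no earlier guarantee in polylogarithmic precision for general multi-input systems.

We borrow the use of roots of unity and products of differences from [11], volume-increasing exchanges from [14], weighted Fekete points from [15], and Blaschke–Potapov products from interpolation theory [16]. The random model is that of smoothed analysis [17]. For diagonalization we rely on [18], [19].

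## II. Rescaling minimum-energy control inputs

We write $N=mT$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, and $\|\cdot\|$ the spectral norm of a matrix or the Euclidean norm of an input sequence. We first explain why $C_T$ must be avoided.

**Example 1 (An approximate controllability matrix does not determine the input).** Let $x_0=0$. Let $s>0$ be the least singular value of $C_T$, with left singular vector $g$, and put $S=I-(1-\theta)gg^\top$ with $0<\theta<1$. The pair $(SAS^{-1},SB)$ has controllability matrix $SC_T$. Passing to this pair changes $C_T$, $W_T$ and $X$ by at most $s$, $s^2$ and $s\|U\|$, respectively. It changes $u^*$ by $(\theta^{-1}-1)|g^\top x_{\rm f}|/s$, whereas $\|u^*\|\le|x_{\rm f}|/s$. Unless $g^\top x_{\rm f}=0$, the relative change can be arbitrarily large.

If $\|A\|\le1/2$, testing $C_T$ against a vector orthogonal to its first $\lceil n/m\rceil-1$ blocks, as in [2], gives $s\le2^{2-n/m}\|B\|$. A method that knows only $C_T$, $W_T$ or $(X,U)$, up to normwise errors, then needs $\Omega(n/m)$ correct bits. $\square$

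A single parameter $\Gamma\ge2$ measures the size of the problem.

**Assumption 1.** $A=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1}$, where $V$ has unit columns $v_j$. The numbers $N$, $\|A\|$, $\|V^{-1}\|$ and $|\lambda_i-\lambda_j|^{-1}$, $i\ne j$, are at most $\Gamma$.

**Assumption 2.** $B$, $x_0$ and $x_{\rm f}$ are obtained from fixed real arrays of norm at most $\Gamma$ by adding independent $\mathcal N(0,\sigma^2)$ variables to all entries, where $1/\Gamma\le\sigma\le1$. We also allow $x_0$ to be exactly zero.

Put
$$K=\Gamma^{\log_2(2m)}.$$
We write $a\lesssim b$ if $a\le K^{O(1)}b$, and $a\asymp b$ if also $b\lesssim a$. All constants in $O(\cdot)$ are absolute.

We identify an input with the polynomial $u(z)=\sum_{t<T}u_{T-1-t}z^t$. Let $\mathcal P$ be the $N$-dimensional space of $\mathbb C^m$-valued polynomials of degree less than $T$. Let $b_j^\top$ be the rows of $V^{-1}B$, and let $\xi_j=(V^{-1}x_{\rm f})_j-\lambda_j^T(V^{-1}x_0)_j$. Then $u^*$ solves
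$$\min_{u\in\mathcal P}\|u\|\quad\text{s.t.}\quad b_j^\top u(\lambda_j)=\xi_j,\quad j=1,\dots,n. \tag{3}$$

### A. Interpolation along random directions

We begin with the case of $N$ constraints. In this subsection, $z_1,\dots,z_N$ are complex nodes with $N\le\Gamma$, $|z_j|\le\Gamma$ and mutual distances at least $1/\Gamma$. The vectors $b_j^\top$ are $N$ prescribed, distinct rows of
$$V_0^{-1}(B_0+\sigma E).$$
Here $V_0$ is a complex matrix of order at most $\Gamma$, $B_0$ is real with $m$ columns, $\|V_0\|,\|V_0^{-1}\|,\|B_0\|\le\Gamma$, $1/\Gamma\le\sigma\le1$, and $E$ has independent real standard normal entries. Define
$$Q(z)=\prod_{j=1}^N(z-z_j),\qquad \psi_j=|Q'(z_j)|^{1/m}.$$
Our goal is to show that, for $u\in\mathcal P$ and $z$ at distance at least $1/\Gamma$ from the nodes,
$$\frac{|u(z)|}{|Q(z)|^{1/m}}+\max_j\frac{|u(z_j)|}{\psi_j}\ \lesssim\ \max_j\frac{|b_j^\top u(z_j)|}{\psi_j}. \tag{4}$$

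Dividing the variable by $8N\Gamma$ changes the ratio of the two sides by a factor of at most $8N\Gamma$. In the lemmas and proofs of this subsection we therefore take $|z_j|\le1/(8N)$, with separation at least $\gamma=1/(8N\Gamma^2)$. Put
$$r=\frac{\gamma}{3N},\qquad\tau=\Gamma^{12},\qquad\mathcal D=\{z:|z-z_j|\ge r\text{ for all }j\}.$$
The following quantities then lie in $[1/2,2]$:

- $|Q(z)|$, for $|z|=1$;
- any subproduct of $\prod_j|1-\bar z_jz|$, for $|z|\le1$;
- $|Q(z)|/(r\psi_j^m)$, for $|z-z_j|=r$.

**Lemma 2.1 (Maximum principle with a fractional weight).** Let $0<a<1$ and $\varrho\ge1$. Let $f$ be holomorphic near $\{|z|\le\varrho\}$, with values in a finite-dimensional normed space, and put $h=\|f\|/|Q|^a$. On $\mathcal D\cap\{|z|\le\varrho\}$,
$$h\le\max\Big\{\max_{|z|=\varrho}h,\ \ \frac{3}{(1-a)r}\max_j\frac{\|f(z_j)\|}{|Q'(z_j)|^a}\Big\}.$$

*Proof.* Since $\log h$ is subharmonic away from the nodes, the maximum $h_*$ is attained on the boundary. Suppose that it is attained on $|z-z_j|=r$. The function $\tilde f=f/(Q/(z-z_j))^a$ has a holomorphic branch on $|z-z_j|\le2r$. The boundary of this disc lies in $\mathcal D$, so $\|\tilde f\|\le h_*(2r)^a$ there. The maximum principle for $(\tilde f-\tilde f(z_j))/(z-z_j)$ gives
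$$h_*r^a\le\|\tilde f(z_j)\|+\tfrac12\big(h_*(2r)^a+\|\tilde f(z_j)\|\big).$$
Now use $1-2^{a-1}\ge(1-a)/2$ and $r^a\ge r$. ∎

**Lemma 2.2 (Logarithmic derivatives).** Let $\Phi(b_1,\dots,b_N)$ be a fixed map into a finite-dimensional Hilbert space that is complex affine in each $b_j$. Let $\partial_{j,e}\Phi$ be its derivative in $b_j$ along $e$. With probability at least $1-1/(8\Gamma)$,
$$\|\partial_{j,e}\Phi\|\le\tau\|\Phi\|\quad\text{for all }j\text{ and all unit }e\in\mathbb C^m.$$

*Proof.* Fix all entries of $B_0+\sigma E$ except one, called $x$. Then $\Phi$ is a polynomial in $x$ of degree at most $N$. For a scalar polynomial $p$ of this degree, $|p'(x)|>\theta|p(x)|$ forces $x$ to lie within $N/\theta$ of a root. This has probability at most $N^2/(\theta\sigma)$.

Take $p=\langle\Phi,g\rangle$, with $g$ an independent standard complex Gaussian vector. The moduli of the components of $g$ along two unit vectors are exchangeable. Hence, if $\|\Phi'(x)\|>\theta\|\Phi(x)\|$, then $|p'(x)|>\theta|p(x)|$ with conditional probability at least $1/2$. The former event therefore has probability at most $2N^2/(\theta\sigma)$.

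Set $\theta=\Gamma^{10}$ and take a union bound over the at most $\Gamma^2$ entries. Finally, $\partial_{j,e}$ is a combination of the derivatives in these entries, with coefficients whose moduli sum to at most $\Gamma^2$. ∎

Let $\mathcal H^2$ be the Hardy space of $\mathbb C^m$-valued functions on the unit disc, and let $\beta_j(z)=(z-z_j)/(1-\bar z_jz)$. Almost surely, all $b_j$ are nonzero. The functions in $\mathcal H^2$ satisfying $b_j^\top f(z_j)=0$ for all $j$ then form a space $\Theta\mathcal H^2$. The $m\times m$ function $\Theta$ is holomorphic near the closed disc, unitary on the circle, and unique up to a constant unitary right factor [16].

Let $\Theta_j$ be the corresponding function with the $j$-th condition omitted, and put $P_j=\Theta_j(z_j)$. Imposing that condition on $\Theta_j\mathcal H^2$ shows that, for a suitable choice of the unitary factor,
$$\Theta=\Theta_j\big(I+(\beta_j-1)g_jg_j^*\big),\qquad g_j^*=\frac{b_j^\top P_j}{|b_j^\top P_j|}. \tag{5}$$
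Imposing the conditions one at a time gives $|\det\Theta|=\prod_l|\beta_l|$ and $|\det\Theta_j|=\prod_{l\ne j}|\beta_l|$.

**Lemma 2.3 (All singular values of $\Theta$ are comparable).** Let $m\ge2$. With probability at least $1-1/(4\Gamma)$, we have for all $j$
$$\tau^{-1}\le|b_j|\le\tau,\qquad\psi_j\lesssim|b_j^\top P_j|,\qquad\|\Theta(z_j)\|\lesssim\psi_j,$$
and, on $\mathcal D\cap\{|z|\le1\}$,
$$\|\Theta\|\lesssim|Q|^{1/m},\qquad\|\Theta^{-1}\|\lesssim|Q|^{-1/m}.$$

*Proof.* Markov's inequality for $\|E\|_F^2$ gives $|b_j|\le\tau$ for all $j$, except with probability $1/(8\Gamma)$.

Let $\Phi$ be the exterior product of the $N$ functionals $f\mapsto b_j^\top f(z_j)$ on $\mathcal H^2$. If $b_j$ is replaced by $e$, the norm of $\Phi$ is proportional to the norm of $f\mapsto e^\top f(z_j)$ on $\Theta_j\mathcal H^2$, and hence to $|e^\top P_j|$. The proportionality factor is positive and independent of $e$. Lemma 2.2 thus gives
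$$\|P_j\|\le\tau|b_j^\top P_j|. \tag{6}$$
Since $\|P_j\|\ge|\det P_j|^{1/m}\ge\psi_j/2$, the lower bounds on $|b_j|$ and $|b_j^\top P_j|$ follow.

Let $\wedge^k$ denote the $k$-th exterior power, so that $\|\wedge^kP\|$ is the product of the $k$ largest singular values of $P$. Put
$$\kappa_k=\max\Big\{1,\ \max_j\|\wedge^kP_j\|/\psi_j^k\Big\}.$$
Then $\kappa_m\le2$. Fix $1\le k<m$.

The matrix $\Theta(z_j)=P_j(I-g_jg_j^*)$ maps into the hyperplane $b_j^\top x=0$. By (6), the vector $P_jg_j$ is at distance $|b_j^\top P_j|/|b_j|\ge\|P_j\|/\tau^2$ from this hyperplane. Appending $g_j$ to $k$ orthonormal vectors in $g_j^\perp$, and comparing the volumes of the images, we get
$$\|\wedge^k\Theta(z_j)\|\le\tau^2\frac{\|\wedge^{k+1}P_j\|}{\|P_j\|}\le\tau^2\|\wedge^{k+1}P_j\|^{k/(k+1)}.$$
Lemma 2.1, with $f=\wedge^k\Theta$, $a=k/m$ and $\varrho=1$, now yields
$$\|\wedge^k\Theta\|\le\frac{3m\tau^2}{r}\,\kappa_{k+1}^{k/(k+1)}\,|Q|^{k/m}\quad\text{on }\mathcal D\cap\{|z|\le1\}. \tag{7}$$

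On $|z-z_j|=r$ we have $|Q|\le\psi_j^m$, and (5) gives $\|\wedge^k\Theta_j\|\le(2/r)\|\wedge^k\Theta\|$. The maximum principle on this small disc gives
$$\kappa_k^{1/k}\le J^{1/k}\kappa_{k+1}^{1/(k+1)},\qquad J=6m\tau^2/r^2=\Gamma^{O(1)}.$$
Therefore $\kappa_k^{1/k}\le2J^{1+1/2+\dots+1/(m-1)}\lesssim1$ for every $k$.

In particular, $\|\Theta(z_j)\|\le\|P_j\|\lesssim\psi_j$. The last two claims follow from (7) with $k=1$ and $k=m-1$, because $\|\Theta^{-1}\|=\|\wedge^{m-1}\Theta\|/|\det\Theta|$. ∎

Lemma 2.3 places no limit on degrees. To pass to polynomials of degree less than $T$, we pair an approximate null vector of the interpolation problem with one of its adjoint.

**Theorem 2.4 (Weighted interpolation inequality).** With probability at least $1-1/\Gamma$, we have $|b_j|\le\tau$ for all $j$, and (4) holds for all $u\in\mathcal P$ and all $z$ at distance at least $1/\Gamma$ from the original nodes.

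*Proof.* If $m=1$, Lemma 2.2 with $\Phi=\prod_jb_j$ gives $|b_j|\ge1/\tau$, Markov's inequality gives $|b_j|\le\tau$, and (4) follows from Lagrange's formula. Let $m\ge2$, and assume the conclusions of Lemma 2.3.

Give $\mathcal P$ the norm $\|u\|_\psi^2=\sum_j|u(z_j)|^2/\psi_j^2$. Let $F$ be the $N\times N$ matrix, in a fixed orthonormal basis, of the map $u\mapsto(b_j^\top u(z_j)/\psi_j)_j$. Lemma 2.1 with $a=1/m$ and $\varrho\to\infty$ gives
$$|u|/|Q|^{1/m}\lesssim\|u\|_\psi\quad\text{on }\mathcal D. \tag{8}$$
It is thus enough to prove $\sigma_{\min}(F)>t$, where $t=K^{-k_0}$ and $k_0$ is a large absolute constant. No implied constant below depends on $k_0$.

Suppose instead that there are $u\in\mathcal P$ and $c\in\mathbb C^N$ with
$$\|u\|_\psi=|c|=1,\qquad|Fu|\le t,\qquad|F^*c|\le t.$$

*Step 1: $u$ and $c$ are not both large at any node.* Let $f_j$ be row $j$ of $F$, and put $M_j=F^*F+t^2I-f_j^*f_j$. Let $\Phi$ be the vector of $N\times N$ minors of $[F;tI]$. For a unit vector $e$, let the row $f$ represent $v\mapsto e^\top v(z_j)/\psi_j$. By the Cauchy–Binet formula,
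$$\|\Phi\|^2=(1+f_jM_j^{-1}f_j^*)\det M_j,\qquad\|\partial_{j,e}\Phi\|^2=(fM_j^{-1}f^*)\det M_j.$$
Put $\delta_j=[(FF^*+t^2I)^{-1}]_{jj}$. The matrix inversion lemma gives $1+f_jM_j^{-1}f_j^*=1/(t^2\delta_j)$. Outside a further event of probability $1/(8\Gamma)$, Lemma 2.2 therefore gives $fM_j^{-1}f^*\le\tau^2/(t^2\delta_j)$ for all $j$ and $e$.

Both $u^*M_ju$ and $c^*(FF^*+t^2I)c$ are at most $2t^2$, where stars denote adjoints. By Cauchy–Schwarz, $|fu|^2\le2\tau^2/\delta_j$ and $|c_j|^2\le2t^2\delta_j$. Hence
$$|c_j|\,|u(z_j)|/\psi_j\le2\tau t. \tag{9}$$

*Step 2: a rational function whose product with $u$ is small.* The functional $c^*F$ has norm at most $t$. It can therefore be written as $v\mapsto\sum_jd_j^\top v(z_j)/\psi_j$, with $\sum_j|d_j|^2\le t^2$. Define the row vectors
$$y_j=(\bar c_jb_j-d_j)^\top,\qquad y(z)=\sum_j\frac{y_j}{\psi_j(z-z_j)}.$$
Since $\sum_jy_jv(z_j)/\psi_j=0$ for all $v\in\mathcal P$, we have $y(z)=O(|z|^{-T-1})$ at infinity.

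The rank-one matrix $u(z)y(z)$ thus vanishes at infinity and equals the sum of its principal parts. Its residues $u(z_j)y_j/\psi_j$ have norm $\lesssim t$ by (9). Consequently,
$$|u(z)|\,|y(z)|\lesssim t\quad\text{for }|z|=1/2. \tag{10}$$
Also, Lemma 2.1 with $f=Qy$, $a=1-1/m$ and $\varrho\to\infty$ gives
$$|y|\,|Q|^{1/m}\lesssim\max_j|y_j|\lesssim1\quad\text{on }\mathcal D. \tag{11}$$

*Step 3: neither factor is small on the whole unit circle.* Let $u_{\max}$ and $y_{\max}$ be the maxima of $|u|$ and $|y|$ on that circle. By (5), the function $\Theta^{-1}u$ has at most a simple pole at $z_j$, with residue of norm at most
$$|b_j^\top u(z_j)|/|b_j^\top P_j|\lesssim t.$$
Subtracting the principal parts and applying the maximum principle, we obtain $|\Theta^{-1}u|\lesssim u_{\max}+t$ on $\mathcal D\cap\{|z|\le1\}$. By Lemma 2.3, $|u|\lesssim\psi_j(u_{\max}+t)$ on $|z-z_j|=r$, and hence at $z_j$. Since $\|u\|_\psi=1$, this gives $1\lesssim u_{\max}+t$.

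Similarly, $b_j^\top\Theta(z_j)=0$, so $y\Theta$ has residues $-d_j^\top\Theta(z_j)/\psi_j$, of norm $\lesssim t$. The same argument gives $|y|\lesssim(y_{\max}+t)/\psi_j$ on $|z-z_j|=r$. Integrating over this circle gives $|y_j|\lesssim y_{\max}+t$. Since $\max_j|y_j|\ge1/(\tau\sqrt N)-t$, we get $1\lesssim y_{\max}+t$.

For large $k_0$, it follows that $u_{\max}\gtrsim1$ and $y_{\max}\gtrsim1$.

*Step 4: contradiction.* The functions
$$\varphi_1=\log\big(|u|/|Q|^{1/m}\big),\qquad\varphi_2=\log\big(|y|\,|Q|^{1/m}\big)$$
are subharmonic on $|z|>1/4$, including at infinity. By (8), (11) and Step 3, there is $\ell=O(\log K)$ such that each is at most $\ell$ on $|z|\ge1/2$, and at least $-\ell$ somewhere on the unit circle.

The Poisson kernel of $\{|z|>1/2\}$, evaluated at a point of the unit circle, is at least $1/3$. Thus the mean of $\ell-\varphi_i$ over $|z|=1/2$ is at most $6\ell$. The mean of $\varphi_1+\varphi_2=\log(|u||y|)$ is then at least $-10\ell$. For large $k_0$, this contradicts (10). ∎

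The weights $\psi_j$ may differ from one another by exponential factors, but they depend only on the nodes. The random directions cost only the factor $K^{O(1)}$.

### B. The scale of each mode

Problem (3) has only $n$ constraints. To apply Theorem 2.4 we add $N-n$ nodes on the unit circle, chosen by the following procedure.

Let $Z\subset\mathbb C$ be a finite set with positive weights $w(z)$. Let $\Delta\ge16$ bound its cardinality, its diameter, its inverse separation and $|\log w|$. For $\mathcal I\subset Z$ with $|Z\setminus\mathcal I|=n$, put
$$R(z)=\prod_{i\in\mathcal I\setminus\{z\}}(z-i),\qquad\rho(z)=\frac{|R(z)|}{w(z)}.$$
For polynomials of degree less than $|\mathcal I|$, Lagrange's formula reads
$$\frac{u(z)}{w(z)}=\sum_{i\in\mathcal I}L_{zi}\frac{u(i)}{w(i)},\qquad L_{zi}=\frac{R(z)w(i)}{R(i)w(z)(z-i)}\quad(z\notin\mathcal I), \tag{12}$$
with $L_{zi}=\delta_{zi}$ for $z\in\mathcal I$. Call $\mathcal I$ *admissible* if $\rho(z)\le\Delta^9\rho(i)$ whenever $z\notin\mathcal I$ and $i\in\mathcal I$. In that case $|L_{zi}|\le\Delta^{10}$. We will always have $\Delta=\Gamma^{O(1)}$.

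**Lemma 2.5 (Selection of nodes).** Start from any $\mathcal I$. Exchange the point outside $\mathcal I$ with the largest $\rho$ and the point inside with the smallest $\rho$, as long as the ratio of these values exceeds $\Delta^8$. Even if $\rho$ is known only within a factor $2$, this stops at an admissible set after $O(n\log\Delta)$ exchanges.

*Proof.* The stopping rule implies admissibility. Let $\operatorname{vol}(\mathcal I)$ be the modulus of the Vandermonde determinant of $\mathcal I$, divided by $\prod_{i\in\mathcal I}w(i)$. Let $t$ be the true largest ratio $\rho(z)/\rho(i)$. Whenever an exchange occurs, $t\ge\Delta^6$.

For any $\mathcal I'$ of the same size, $\operatorname{vol}(\mathcal I')/\operatorname{vol}(\mathcal I)$ is the modulus of a minor of $L$ of order at most $n$. It is therefore at most $(\Delta^2t)^n$. The exchange multiplies the volume by $|L_{zi}|\ge t/(16\Delta)\ge(\Delta^2t)^{1/2}$.

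Each exchange thus multiplies the gap $\log(\max\operatorname{vol}/\operatorname{vol}(\mathcal I))$ by at most $1-1/(2n)$. The gap starts below $\Delta^{O(1)}$ and exceeds $1$ before every exchange. ∎

By the pigeonhole principle, some $(n+1)$-th root of unity is at distance at least $2/(n+1)$ from all $\lambda_j^N$. Choose any such root $\zeta$ for which this distance is at least $1/(n+1)$, and let
$$\Omega=\{\omega:\omega^N=\zeta\}.$$
The points of $\Omega\cup\{\lambda_1,\dots,\lambda_n\}$ are then at least $\Gamma^{-O(1)}$ apart.

Let $\Omega_0\subset\Omega$ be admissible for $Z=\Omega$ and $w(z)=\prod_j|z-\lambda_j|^{-1}$. The set $\mathcal S=\{\lambda_1,\dots,\lambda_n\}\cup\Omega_0$ has $N$ points. Put
$$q(z)=\prod_{s\in\mathcal S\setminus\{z\}}|z-s|,\qquad q_*=\max_{\omega\in\Omega\setminus\Omega_0}q(\omega)=q(\omega_*).$$
Finally, let $\nu_j$ be the least coefficient norm of a scalar polynomial $p$ with $\deg p<N$ and $p(\lambda_k)=\delta_{jk}$ for all $k$. Define $w_j=\nu_j^{-1/m}$.

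**Theorem 2.6 (Modal scales).** Under Assumption 1, every choice of $\zeta$ and $\Omega_0$ gives $q(\lambda_j)/q_*\asymp1/\nu_j$. If Assumption 2 also holds, then with probability at least $1-\Gamma^{-3}$ we have $|b_j|\lesssim1$ for all $j$, and:

(i) for every $\xi\in\mathbb C^n$, problem (3) is feasible, with optimal value $\lesssim\max_j|\xi_j|/w_j$;

(ii) for every $u\in\mathcal P$ and every $j$,
$$\frac{|u(\lambda_j)|}{w_j}\lesssim\|u\|+\max_{k\ne j}\frac{|b_k^\top u(\lambda_k)|}{w_k};$$

(iii) $\|C_T^\dagger v_j\|\asymp1/w_j$ for every $j$.

*Proof.* Let $Q(z)=\prod_{s\in\mathcal S}(z-s)$ and $p_j=Q/(z-\lambda_j)$. Parseval's identity on $\Omega$ gives $\|p_j\|\asymp q_*$. For $\omega\in\Omega_0$, we have $q(\omega)=|\omega-\lambda_j||p_j'(\omega)|\lesssim q_*$. Admissibility gives the reverse inequality, so
$$q(\omega)\asymp q_*\quad\text{for }\omega\in\Omega_0. \tag{13}$$
The polynomial $p_j/p_j(\lambda_j)$ shows that $\nu_j\lesssim q_*/q(\lambda_j)$. Conversely, any $p$ in the definition of $\nu_j$ satisfies
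$$\frac{p(\omega_*)}{Q(\omega_*)}=\frac1{Q'(\lambda_j)(\omega_*-\lambda_j)}+\sum_{\omega\in\Omega_0}\frac{p(\omega)}{Q'(\omega)(\omega_*-\omega)}.$$
With (13), this gives $q_*/q(\lambda_j)\lesssim\|p\|$ and proves the first claim.

Now fix one choice of $\zeta$ and $\Omega_0$ that does not depend on $B$. For the proof only, attach an independent vector $b_\omega\sim\mathcal N(0,\sigma^2I_m)$ to each $\omega\in\Omega$. Apply Theorem 2.4, with $V_0=\operatorname{diag}(V,I_N)$ and a large fixed power of $\Gamma$ in place of $\Gamma$, to the $n+1$ node sets
$$\mathcal S\qquad\text{and}\qquad\mathcal S_j=(\mathcal S\setminus\{\lambda_j\})\cup\{\omega_*\}.$$
All its conclusions hold with probability at least $1-\Gamma^{-3}$.

Exchanging one node changes the relevant products by a factor $\Gamma^{O(1)}$. For each of these sets, the denominators in (4), divided by $q_*^{1/m}$, are therefore $\asymp w_k$ at $\lambda_k$ and $\asymp1$ at the nodes in $\Omega$.

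For $\mathcal S$, inequality (4) shows that the square interpolation problem is uniquely solvable. Take its solution with data $\xi_j$ at $\lambda_j$ and zero on $\Omega_0$. Since $q\lesssim q_*$ on $\Omega$, inequality (4) gives $|u(\omega)|\lesssim\max_j|\xi_j|/w_j$ for all $\omega\in\Omega$. Parseval's identity yields (i).

For $\mathcal S_j$, inequality (4) at $z=\lambda_j$ yields (ii), because $|b_\omega^\top u(\omega)|\lesssim\|u\|$. Finally, $u=C_T^\dagger v_j$ solves (3) with $\xi_k=\delta_{jk}$, so (i) and (ii) give (iii). None of these conclusions involves the auxiliary vectors. ∎

Thus the scale of each mode is the $m$-th root of its scale in a single-input problem with horizon $mT$. Up to a factor $K^{O(1)}$, it can be computed from products of distances.

### C. A well-conditioned expression of minimum-energy controls

Let $\Omega'$ consist of every $m$-th point of $\Omega$, so that $\|u\|^2=T^{-1}\sum_{\omega\in\Omega'}|u(\omega)|^2$ for $u\in\mathcal P$. Take
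$$Z=\{\lambda_1,\dots,\lambda_n\}\cup\Omega',$$
with $w=1$ on $\Omega'$ and any weights $w(\lambda_j)\asymp w_j$. Let $\mathcal I\subset Z$ be admissible. It has $T$ points, so $\alpha=(u(i)/w(i))_{i\in\mathcal I}$ is a coordinate vector for $u$.

Let $L_\lambda$ and $L_\omega$ consist of the rows of $L$ indexed by the eigenvalues and by $\Omega'$, respectively. Define
$$H=T^{-1/2}L_\omega\otimes I_m,\qquad G_{j,:}=(L_\lambda)_{j,:}\otimes b_j^\top,\qquad\eta_j=\xi_j/w(\lambda_j).$$
By (12), $\|u\|=|H\alpha|$, and the constraints in (3) read $G\alpha=\eta$.

**Theorem 2.7 (Rescaled expression of the minimum-energy input).** On the event of Theorem 2.6, $G$ has full row rank and
$$\|G\|,\ \|G^\dagger\|,\ \|H\|\lesssim1,\qquad|\alpha|\lesssim|G\alpha|+|H\alpha|\ \text{ for all }\alpha. \tag{14}$$
For $0<\mu\le1$, let
$$M=T^{-1}L_\omega^*L_\omega+\mu^2I,\qquad\widehat W=G(M^{-1}\otimes I_m)G^*.$$
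Then $\|\widehat W\|\lesssim\mu^{-2}$ and $\|\widehat W^{-1}\|\lesssim1$. The input $u_\mu$ with coordinates
$$\alpha_\mu=(M^{-1}\otimes I_m)\,G^*\,\widehat W^{-1}\eta \tag{15}$$
satisfies $\|u_\mu-u^*\|\lesssim\mu|\eta|$.

*Proof.* Admissibility and $|b_j|\lesssim1$ bound $\|G\|$ and $\|H\|$. The last inequality in (14) follows from Theorem 2.6(ii). Together with Theorem 2.6(i), it shows that every $\eta$ has a preimage under $G$ of norm $\lesssim|\eta|$. This proves (14).

The rest uses only (14) and the rank of $G$. Since $M\succeq\mu^2I$ and $\|M\|\lesssim1$, the bounds on $\widehat W$ follow. Let $\alpha_0$ be the coordinates of $u^*$. As $G^\dagger\eta$ is feasible, $|H\alpha_0|\lesssim|\eta|$, and hence $|\alpha_0|\lesssim|\eta|$.

The vector (15) minimizes $|H\alpha|^2+\mu^2|\alpha|^2$ subject to $G\alpha=\eta$. Since $H\alpha_0$ is orthogonal to $H\ker G$,
$$\|u_\mu-u^*\|^2=|H\alpha_\mu|^2-|H\alpha_0|^2\le\mu^2|\alpha_0|^2.\qquad∎$$

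## III. Numerical analysis

We use the standard floating-point model without overflow or underflow [20]. Roots of unity and Gaussian samples are taken to be available to working precision.

**Algorithm 1.** The inputs are $B,x_0,x_{\rm f},T,\Gamma,\mu$ and approximate eigenpairs of $A$.

1. Compute $b_j$ and $\xi_j$, using a QR factorization of $V$.
2. Choose $\zeta$, and find $\Omega_0$ by Lemma 2.5. Let $w(\lambda_j)$ be a power of two within a factor $4$ of $(q(\lambda_j)/q_*)^{1/m}$.
3. Find $\mathcal I$ by Lemma 2.5, and form the $n$ nontrivial rows of $L$ from (12).
4. Evaluate (15), applying $M^{-1}$ by the Woodbury identity.
5. Compute the values of $u_\mu$ on $\Omega'$ from (12). Recover its coefficients by fast Fourier transforms, and return their real parts $\hat u$.

**Theorem 3.1 (Minimum-energy inputs in low precision).** There are absolute constants $k_1,k_2$ with the following property. Let Assumptions 1 and 2 hold, let $0<\varepsilon<1$, and put $\mu=\varepsilon/K^{k_1}$ and $\varepsilon_0=(\varepsilon/K)^{k_2}$. With probability at least $1-1/\Gamma$, the matrix $C_T$ has rank $n$ and the following hold.

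(i) If the unit roundoff and the errors in the eigenvalues and unit eigenvectors are at most $\varepsilon_0$, Algorithm 1 takes $O(n^2(n+T)\log\Gamma)$ operations, and
$$\|\hat u-u^*\|\le\varepsilon\|u^*\|.$$

(ii) Any change of norm at most $\varepsilon_0$ in $A,B,x_0,x_{\rm f}$ keeps the problem feasible and changes $u^*$ by at most $\varepsilon\|u^*\|$. If $x_0$ is exactly zero, it is understood to remain zero.

*Proof.* Put $h_j=\max\{1,|\lambda_j|^T\}$, or $h_j=1$ if $x_0$ is exactly zero, and let
$$\Sigma=\max_jh_j/w_j.$$

*The size of $u^*$.* Assume the event of Theorem 2.6, which depends only on $B$. Assume also that $B,x_0,x_{\rm f}$ have norm at most $\Gamma^{O(1)}$, which fails with probability at most $\Gamma^{-3}$.

The real linear map from the random end states to $u^*$ is $C_T^\dagger[I,\,-A^T]$, or $C_T^\dagger$ if $x_0$ is exactly zero. Testing it on the eigenvectors and using Theorem 2.6(iii) shows that its norm is $\gtrsim\Sigma$. Given $B$, the component of the end states along its leading right singular vector is Gaussian with variance $\sigma^2$. Its modulus is at least $\Gamma^{-4}$, except with probability $\Gamma^{-3}$. Hence
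$$\Sigma\lesssim\|u^*\|. \tag{16}$$
The total failure probability is at most $3\Gamma^{-3}\le1/\Gamma$.

*Errors in Steps 1–3.* The vectors $b_j$ are computed with error $\lesssim\varepsilon_0$. The numbers $\xi_j$ satisfy $|\xi_j|\lesssim h_j$ and are computed with error $\lesssim\varepsilon_0h_j$. The factor-two margin in the choice of $\zeta$ lets an approximate test find a valid root.

Each of $q$, $R$, $\rho$ and $L_{zi}$ is a product or quotient of at most $\Gamma^{O(1)}$ factors. These factors are stored weights, known constants, or differences of points at distance at least $\Gamma^{-O(1)}$. All these quantities therefore have *relative* error $\lesssim\varepsilon_0$, however large or small they are.

By Lemma 2.5, both selected sets are admissible for the exact eigenvalues. By Theorem 2.6, the stored weights satisfy $w(\lambda_j)\asymp w_j$. So Theorem 2.7 applies to the choices that the algorithm actually makes. The computed $L$ has error $\lesssim\varepsilon_0$. The vector $\eta$ has norm $\lesssim\Sigma$ and is computed with error $\lesssim\varepsilon_0\Sigma$.

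*Errors in Steps 4–5.* Let $L_0$ consist of the at most $n$ rows of $L$ indexed by $\Omega'\setminus\mathcal I$. Then $M=D+T^{-1}L_0^*L_0$, where $D\succeq\mu^2I$ is diagonal. The algorithm computes
$$Y=M^{-1}L_\lambda^*=D^{-1}L_\lambda^*-D^{-1}L_0^*\big(TI+L_0D^{-1}L_0^*\big)^{-1}L_0D^{-1}L_\lambda^*,$$
followed by
$$\widehat W_{jk}=(L_\lambda Y)_{jk}\,b_j^\top\bar b_k,\qquad(\alpha_\mu)_i=\sum_jY_{ij}(\widehat W^{-1}\eta)_j\,\bar b_j.$$
Together with Step 5, this is a fixed number of matrix sums, matrix products, entrywise products, positive definite solves and Fourier transforms. By Theorem 2.7, every coefficient matrix, and the inverse of every matrix that is inverted, has norm at most $(K/\mu)^{O(1)}$. The result is linear in $\eta$.

The normwise error bounds for these operations [20], together with Theorem 2.7, give
$$\|\hat u-u^*\|\lesssim\big(\mu+\varepsilon_0\mu^{-O(1)}\big)\Sigma, \tag{17}$$
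provided that $\varepsilon_0$ is below a fixed power of $\mu/K$. By (16), the accuracy claim follows on choosing first $k_1$ and then $k_2$ large enough.

*Operation count.* To initialize $R(z)$, divide $\prod_{z'\in Z\setminus\{z\}}(z-z')$ by the at most $n$ factors with $z'\notin\mathcal I$. For a rotated grid of $d$ roots of unity, the product over the other grid points equals $d\,\omega^{d-1}$. Initialization thus costs $O(n|Z|)$, and each exchange costs $O(|Z|)$.

Steps 2 and 3 take $O(nN\log\Gamma)$ operations. Steps 1 and 4 take $O(n^3+n^2T)$, and Step 5 takes $O(nN+N\log(2T))$. Since $N\le nT$, this proves (i).

*Perturbed data.* By Assumption 1 and the perturbation bound for simple eigenpairs [18, Prop. 1.1], the eigenpairs move by at most $\Gamma^{O(1)}\varepsilon_0$, for a suitable choice of phases. Keep the same grid, weights and index set $\mathcal I$. As above, $L$, $G$ and $H$ change by $\lesssim\varepsilon_0$, and $\eta$ changes by $\lesssim\varepsilon_0\Sigma$.

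The rank of $G$ and the bounds (14) therefore persist, and so do the conclusions of Theorem 2.7. The two vectors (15) differ by $\lesssim\varepsilon_0\mu^{-O(1)}\Sigma$. The difference of the two optimal inputs thus satisfies the bound in (17), which proves (ii). ∎

Theorem 3.1 requires $O(\log(2m)\log\Gamma+\log(1/\varepsilon))$ bits. To include the diagonalization and remove Assumption 1, we use two results of Banks, Garza-Vargas, Kulkarni and Srivastava.

- Let $\bar A$ be real with $\|\bar A\|\le1$, and let $0<\gamma<1$. Add independent $\mathcal N(0,\gamma^2/n)$ variables to its entries. With probability $1-O(1/n)$, the inverse eigenvalue gap and the eigenvector condition number of the result are at most $(n/\gamma)^{O(1)}$ [19, Thms. 1.6 and 1.7].
- Let $\|A\|\le1$, and let $\kappa$ bound the product of these two quantities. With probability $1-O(1/n)$, all eigenpairs can be computed to error $\delta$ in $O(n^3\log^2(n\kappa/\delta))$ operations with $O(\log^4(n\kappa/\delta)\log n)$ bits [18, Cor. 1.7].

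**Corollary 3.2 (Arbitrary systems).** Let $m\le n\le mT$, and let $\bar A,\bar B,\bar x_0,\bar x_{\rm f}$ be any real data of norm at most $R_0$, where $R_0\ge2$. Let $0<\sigma,\varepsilon<1$ and $\ell=\log(nTR_0/(\sigma\varepsilon))$. Add independent $\mathcal N(0,\sigma^2)$ variables to all entries.

With probability $1-O(1/n)$, the perturbed problem is feasible and its minimum-energy input is computed to relative error $\varepsilon$, in $n^2(n+T)\ell^{O(1)}$ operations with $\ell^{O(1)}$ bits.

In particular, take $\sigma=\varepsilon/n^2$. For every instance, with probability $1-O(1/n)$, the output is within relative error $\varepsilon$ of the exact minimum-energy input of a real instance at distance at most $\varepsilon$ from the given one.

*Proof.* Apply the first result after dividing the state matrix by $2\max\{R_0,\sqrt n\}$. With probability $1-O(1/n)$, the perturbed matrix satisfies Assumption 1 with $\Gamma=(nTR_0/\sigma)^{O(1)}$. Condition on this matrix. Use the second result, again after scaling, to compute its eigenpairs to error $\varepsilon_0$, and apply Theorem 3.1. Here $\log(1/\varepsilon_0)=O(\ell^2)$.

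For $\sigma=\varepsilon/n^2$, the expected squared Frobenius norm of the whole perturbation is at most $4\varepsilon^2/n^2$. Markov's inequality gives the last claim. ∎

The same argument covers the Gaussian systems in the experiments of [1]. There $m=2$, so $K$ is polynomial in $nT$.

**Remark 1 (Controllability metrics).** The bound (17) does not use the randomness of the end states. For $x_0=0$, Theorem 2.6(iii) gives $\Sigma\lesssim\|C_T^\dagger\|$. Running the algorithm on the $n$ coordinate targets therefore yields $C_T^\dagger$ with small relative error. Under the same assumptions on $A$ and $B$, this gives $\lambda_{\min}(W_T)=\|C_T^\dagger\|^{-2}$ and $\operatorname{tr}W_T^{-1}=\|C_T^\dagger\|_F^2$ to high relative accuracy, even when $\lambda_{\min}(W_T)$ is far below the unit roundoff. $\square$

**Remark 2 (Noisy data).** One-step experiments whose state-input pairs are the $n+m$ coordinate vectors measure $[A\ B]$. In the setting of Theorem 3.1, measurement errors of size $(\varepsilon/K)^{O(1)}$ are thus small enough to determine $u^*$ to relative error $\varepsilon$. Experiments that start at rest may require exponentially small errors, by Example 1. $\square$

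**Remark 3 (Error in the final state).** Theorem 3.1 bounds the final-state error only by $\varepsilon\|C_T\|\|u^*\|$. This is the error that a relative perturbation of size $\varepsilon$ in the exact input can cause. When $\|u^*\|$ is exponentially large, guaranteeing arrival near $x_{\rm f}$ by this bound still requires an exponentially small $\varepsilon$. $\square$

## IV. Conclusion and future work

For randomly perturbed linear systems, minimum-energy inputs and their energies can be computed to high relative accuracy in polylogarithmic precision, at a cost that is cubic in the dimension and linear in the horizon, up to logarithmic factors. The exponential ill-conditioning of the Gramian is removed by weights and interpolation nodes that depend on the system only through its eigenvalues and its number of inputs.

Our exponents are not optimized, and we have not tested the algorithm in double precision. It remains open whether the factor $\log(2m)$ in the precision can be removed, and whether perturbations that preserve the sparsity of a network are enough. Output targets and costs that penalize the state are further natural cases.
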